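# The Pairing Decides: Benign Overfitting in Flow Matching with Presampled Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A flow matching model that exactly minimizes its usual training objective can only reproduce its training data. Chae, Kim and Kim proposed to avoid this by fixing finitely many latent variables before training, and predicted that the resulting model overfits benignly. We settle this question for minimum-norm interpolation with the exponential kernel, in high dimension with polynomially many samples. The answer depends on how latents are paired with data. If each sample is paired with one latent, overfitting is benign for targets with a non-Gaussian component in an unknown subspace of fixed dimension. The generator sends every presampled latent exactly to its training sample, and on fresh latents it produces new samples that follow the target to any prescribed accuracy. If every latent is paired with every sample, as originally proposed, then for a broad class of targets the generator is asymptotically affine at every polynomial sample size, so it can only generate Gaussians. This barrier comes from a new inequality, which bounds the nonlinearity of the learned velocity field by its training loss. Neither result uses a universality ansatz.

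## 1 Introduction

In supervised learning, a model can fit noisy labels exactly and still predict well. This *benign overfitting* is well understood for linear and kernel regression [4, 10, 13, 16]. Diffusion and flow matching models [1, 14] are also trained by regression, but they behave differently. The exact minimizer of their usual objective copies the training set, and recent theory shows that overfitting this objective is harmful [8, 12, 18].

Chae, Kim and Kim [5] traced the difficulty to the use of the entire latent distribution in training. They proposed to draw finitely many latents in advance and to train on all pairs of a latent and a sample. They reported encouraging experiments, and expected the learned velocity field to overfit benignly [5, Appendix B.1]. Their theorems concern a different model, namely regression on an optimal transport pairing. Those theorems assume a Gaussian universality ansatz, and their consistency result needs a positive ridge parameter. This leaves the central question open:

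> *Does a flow matching model that exactly interpolates on presampled latent variables generate the target distribution?*

A bound on the regression risk cannot answer this. The sampler evaluates each velocity field at points produced by the earlier fields, and all the fields were fitted to the same data. These points neither follow the training distribution nor are independent of the training set. We therefore study the generator itself. Our contributions are as follows.

- In Section 3, we prove that overfitting is benign when each sample has one latent. With $d^\gamma$ samples in dimension $d$, the generator reproduces the entire training set on the presampled latents. On fresh latents it converges to the sampler driven by the best polynomial velocity fields of degree $\lfloor\gamma\rfloor$. For targets with a hidden non-Gaussian subspace, this gives any desired accuracy.
- In Section 4.1, we show that the all-pairs objective of [5] retains a memorization–generalization trade-off. For every ridge parameter, the squared distance of the learned field from an affine field is at most a constant times its training loss, up to a vanishing term.
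- In Section 4.2, we show that the interpolating generator for all pairs is asymptotically affine, however large $\gamma$ is. Thus, with the same kernel, data and latents, fitting $n$ pairs succeeds where fitting all $n^2$ pairs fails.

To our knowledge, Section 3 gives the first proof that an unregularized flow matching model can reproduce all of its training data and generate a non-Gaussian target from polynomially many samples. Appendix A compares our results with earlier work.

## 2 Background

### 2.1 Flow matching: Population and empirical risks

Let $\xi=\mathcal N(0,I_d)$ be the latent distribution and $\nu$ the target. For independent $X\sim\nu$ and $Z\sim\xi$, write $\sigma=1-t$ and $Y_t=tX+\sigma Z$. The population risk $\mathbb E|v(Y_t)-(X-Z)|^2$ is minimized by the true velocity $\mathbb E[X-Z\mid Y_t=\cdot\,]$.

We are given independent samples $x_1,\dots,x_n\sim\nu$ and latents $z_1,\dots,z_\ell\sim\xi$. A *pairing* $\Pi$ is a list of index pairs. Its empirical risk is

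$$\hat{\mathcal R}_t(v)=\frac1{|\Pi|}\sum_{(i,j)\in\Pi}\big|v(tx_j+\sigma z_i)-(x_j-z_i)\big|^2 .$$

The objective of [5] uses *all pairs*. The *matching* has $\ell=n$ and uses only the pairs $(j,j)$. It requires no optimal transport computation.

### 2.2 Kernel regression and the generator

Let $\mathcal H$ be the reproducing kernel Hilbert space of

$$K(y,y')=\exp(\langle y,y'\rangle/d).$$

Fix $T\ge2$ and set $t_k=k/T$. For each $t\in\{t_0,\dots,t_{T-1}\}$, let $\hat v_t$ minimize $\hat{\mathcal R}_t(v)+\lambda\|v\|^2$ over $\mathcal H^d$. For $\lambda=0$, we take the minimizer of least norm, which is the limit of gradient flow started at zero. The generator is the Euler scheme

$$\hat Y_0=z,\qquad \hat Y_{k+1}=\hat Y_k+\tfrac1T\,\hat v_{t_k}(\hat Y_k),\qquad \hat G(z)=\hat Y_T. \tag{1}$$

We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the kernel norm. Limits are taken as $d\to\infty$, and "with high probability" means with probability tending to one. The constants $C$ may change from line to line. They may depend on any parameter held fixed, but not on $d$.

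## 3 Benign Overfitting with One Latent Variable per Sample

### 3.1 Targets with a hidden subspace

**Assumption 3.1.** In some orthonormal basis, $\nu=\nu_0\otimes\mathcal N(0,I_{d-m})$. Here $\nu_0=\pi*\mathcal N(0,\tau^2I_m)$, where $\pi$ is a centered, compactly supported distribution on $\mathbb R^m$. The parameters $m$, $\pi$ and $\tau>0$ do not depend on $d$.

The algorithm is rotation equivariant and does not know this basis. We write $y=(y_S,y_B)$ for the $m$ *hidden* coordinates and the remaining *bulk* coordinates.

Let $u_t$ be the true velocity for $\nu_0$ on $\mathbb R^m$. Let $P_{t,r}$ be its orthogonal projection onto polynomial fields of degree at most $r$, in $L^2$ of the law of $(Y_t)_S$. Let $\Gamma_{T,r}$ be the Euler scheme (1) on $\mathbb R^m$ driven by the fields $P_{t,r}$.

In the bulk, the true velocity is $a_ty_B$, and $k$ Euler steps with it multiply $z_B$ by $\theta_k$, where

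$$a_t=\frac{t-\sigma}{t^2+\sigma^2},\qquad \theta_k=\prod_{l<k}\Big(1+\frac{a_{t_l}}T\Big)>0 .$$

### 3.2 The generator interpolates and generalizes

**Theorem 3.2.** *Suppose Assumption 3.1 holds. Let $\gamma>1$ be a non-integer, $r=\lfloor\gamma\rfloor$ and $n=\lceil d^\gamma\rceil$. Train on the matching with $\lambda=0$, and let $z\sim\xi$ be a fresh latent.*

*(a) Interpolation. With high probability, the empirical risk is zero at every grid time, and $\hat G(z_j)=x_j$ for all $j$.*

*(b) Limit of the generator. In probability,*
$$\hat G(z)_S-\Gamma_{T,r}(z_S)\to0,\qquad d^{-1/2}\,|\hat G(z)_B-\theta_Tz_B|\to0 .$$

*(c) No reproduction. In probability, $\max_j\big|\,|\hat G(z)-x_j|^2/d-(1+\theta_T^2)\big|\to0$.*

*(d) Consistency. The pointwise limit $\Gamma=\lim_{T\to\infty}\lim_{r\to\infty}\Gamma_{T,r}$ exists and pushes $\mathcal N(0,I_m)$ forward to $\nu_0$. Moreover, $\theta_T\to1$ as $T\to\infty$.*

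The map $G^*(z)=(\Gamma(z_S),z_B)$ generates $\nu$ exactly. By (b) and (d), for every $\epsilon>0$ there are $T$ and $\gamma$ with the following property for large $d$. With probability at least $1-\epsilon$, the output $\hat G(z)$ is within $\epsilon$ of $G^*(z)$ in the hidden subspace, and within $\epsilon$ in root mean square over all coordinates. In contrast, every training sample is at root mean square distance about $\sqrt2$ from a fresh draw of $\nu$.

By (a), the generator pushes the empirical latent distribution exactly onto the empirical data distribution. So the fully discrete risk of [5, Eq. (4)] vanishes. By (c), the nearest-neighbor reproduction rate used in [5] tends to zero.

The proof is in Appendix C. It compares the sampler with a reference trajectory trained on the bulk coordinates alone. That trajectory depends on the training set but not on its hidden coordinates, whose randomness we then use to control the interpolant pointwise.

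## 4 The Memorization–Generalization Trade-Off with All Pairs

The results of this section hold for a much larger class of targets.

**Assumption 4.1.** The target $\nu$ is centered and satisfies a log-Sobolev inequality with constant $L$. It is the convolution of some distribution with $\mathcal N(0,\tau^2I_d)$. The constants $L$ and $\tau>0$ do not depend on $d$.

Assumption 3.1 implies Assumption 4.1, by [3] and tensorization. The centered output of a generator with Gaussian input and bounded Lipschitz constant also qualifies, once a fixed amount of Gaussian noise is added.

Throughout this section, $d\le n,\ell\le d^\gamma$ for an arbitrary constant $\gamma$, and $N=\min(n,\ell)$.

### 4.1 Training loss bounds nonlinearity

For a unit vector $w$, let $\hat{\mathcal R}_{t,w}$ denote the empirical risk with each residual projected on $w$.

**Theorem 4.2.** *Suppose Assumption 4.1 holds, fix $t\in(0,1)$, and train on all pairs. With high probability, for every $\lambda\ge0$ there is an affine field $A_t$ such that, for all unit vectors $w$,*

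$$\mathbb E\,\langle w,\hat v_t(Y_t)-A_t(Y_t)\rangle^2\le C\Big(\hat{\mathcal R}_{t,w}(\hat v_t)+\frac{\log^2d}{d}\Big). \tag{2}$$

*Moreover, the empirical risk is zero for $\lambda=0$. If $\Pi$ instead consists of independent uniformly chosen pairs, with $N\le|\Pi|\le n\ell$, the same holds with $N\log d/|\Pi|$ added inside the parentheses.*

Thus a field that has learned a nonlinear part of the true velocity cannot have small training loss. This already applies when each sample is used $\log^2 d$ times on average.

The reason is that the label $x_j-z_i$ is additive in the two indices, and so can be fitted at a cost of order $N$ in squared norm. A function of such small norm whose values $F(tx+\sigma z)$ are additive on the training grid must remain nearly additive off the grid. As in Cauchy's functional equation, it is then nearly affine.

### 4.2 The interpolating generator is Gaussian

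**Theorem 4.3.** *Suppose Assumption 4.1 holds, and train on all pairs with $0\le\lambda\le N^{-2}$. With high probability, there are an affine map $A$ and a set $\Omega$ with $\xi(\Omega)\ge1-T/\log d$ such that*

$$\sup_{|w|=1}\ \mathbb E_{z\sim\xi}\big[\langle w,\hat G(z)-A(z)\rangle^2\,\mathbf 1_\Omega(z)\big]\le\frac{(\log d)^C}{d}.$$

This is not a consequence of (2), because the sampler need not follow the law of $Y_t$. The proof, in Appendix D, strengthens (2) to a family of derivative bounds that survives a change of input distribution.

**Corollary 4.4.** *In the setting of Theorem 3.2, suppose that $\nu_0$ is not Gaussian. Let $\Delta>0$ be its bounded-Lipschitz distance from the set of Gaussian laws. Consider the hidden marginal of $\hat G_\sharp\xi$ for $\lambda=0$. With high probability:*

- *with all pairs, its distance from $\nu_0$ is at least $\Delta-o(1)$, for every $T$ and $\gamma$;*
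- *with the matching, its distance from $\nu_0$ is below any prescribed $\epsilon>0$, for suitable $T$ and $\gamma$.*

## 5 Conclusion

Presampling the latents can make overfitting benign in flow matching, but the pairing matters. With one latent per sample, a standard kernel model reproduces its training set and learns non-Gaussian structure. With all pairs, interpolation removes that structure at every polynomial sample size.

Our results concern kernel models and a fixed number of sampling steps, and the positive result is limited to hidden-subspace targets. They do not conflict with the experiments of [5], whose networks learn features and whose training losses level off above zero. The effect of feature learning remains open, as do pairings with between $n$ and $n\log d$ pairs.

## A Further Related Work

Farghly et al. [8] prove that the usual score matching objective cannot be overfitted benignly without exponentially many samples. That objective integrates over all noise values, so their result does not cover presampled latents.

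Latourelle-Vigeant et al. [12] study the usual objective with inner-product kernels and $n\asymp d$, a regime in which such kernels learn only linear functions. They prove that generation is Gaussian for a range of training times, and that overtraining leads to the pure-noise score. Theorem 4.3 holds at sample sizes where the kernel can learn high degrees. It also has a different cause. For $\nu=\xi$, $\ell=n$ and $t=1/2$, exchanging data and latents shows that $\hat v_t$ and $-\hat v_t$ have the same law. So $\hat v_t$ cannot converge to the pure-noise field $-y/\sigma$.

George et al. [9] and Urfin et al. [18] compute learning curves for random feature diffusion models with $n\asymp d$. They observe that one noise draw per sample behaves like ordinary regression, while many draws are harmful. Fixed random pairs also appear in [6] for a small autoencoder and in [15] for GANs. For independent test points from the training distribution, the fact that ridgeless kernel regression learns the degree-$\lfloor\gamma\rfloor$ projection is due to [10, 16]. Theorem 3.2 establishes this behavior along the data-dependent trajectory of the sampler.

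Our proofs use leave-one-out arguments over both observations and coordinates, in the tradition of [7]. The principle that a nearly additive function of an independent sum is nearly affine appears, at the population level, in [11].

## B Preliminaries

Write $K_y=K(y,\cdot)$. We use the same kernel, with the same factor $1/d$, on spaces of other dimensions. Then $\mathcal H\otimes\mathcal H$ is the corresponding space on $\mathbb R^{2d}$, and $\mathcal H=\mathcal H_S\otimes\mathcal H_B$. The norm is

$$\|F\|^2=\sum_{k\ge0}\frac{d^k}{k!}\,|\nabla^kF(0)|^2 . \tag{3}$$

Apply Cauchy–Schwarz to the Taylor series of $\nabla^kF$ and use $(k+l)!\le2^{k+l}k!\,l!$. This gives

$$|\nabla^kF(y)|^2\le k!\,(2/d)^k\,e^{2|y|^2/d}\,\|F\|^2 . \tag{4}$$

By duality, every derivative of order $k$ of $y\mapsto K_y$ in unit directions has norm at most $Cd^{-k/2}e^{|y|^2/d}$.

Call a random vector $U$ *regular* if its law satisfies Assumption 4.1 in dimension $d$ or $d-m$. The log-Sobolev inequality implies the Poincaré inequality and Gaussian concentration [2, Chapter 5]. In particular, $\mathbb Ee^{C|U|^2/d}=O(1)$. Put $\mu=\sqrt{\log d/d}$. Polynomially many independent regular vectors satisfy, with high probability,

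$$\big||U|^2-\mathbb E|U|^2\big|\le C\mu d,\qquad |\langle U,U'\rangle|\le C\mu d\quad\text{for all distinct }U,U'. \tag{5}$$

The Hermite expansion in the Gaussian component of $U$ and the Poincaré inequality give, respectively,

$$|\mathbb E\nabla^kF(U)|^2\le C\,\mathbb EF(U)^2, \tag{6}$$

$$\mathbb E|\nabla^kF(U)|^2\le|\mathbb E\nabla^kF(U)|^2+L\,\mathbb E|\nabla^{k+1}F(U)|^2 . \tag{7}$$

We use one published estimate for covariance operators [17, Lemma 3.6]. Take $n$ i.i.d. vectors of norm at most one in a separable Hilbert space, with population and empirical second moment operators $\Sigma$ and $\hat\Sigma$. With probability at least $1-1/n$,

$$\Sigma\preceq2\hat\Sigma+C\,\frac{\log n}{n}\,I. \tag{8}$$

Let $U_1,\dots,U_n$ be i.i.d. copies of a regular vector $U$, with $n\ge d$ polynomial in $d$. Apply (8) to $K_U\mathbf 1\{|U|\le C\sqrt d\}$, which has bounded norm. The truncation changes $\Sigma$ by an operator of norm $O(e^{-d/C})$. Hence, with high probability, for all $F$,

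$$\mathbb EF(U)^2\le\frac2n\sum_jF(U_j)^2+\frac{C\log d}{n}\,\|F\|^2 . \tag{9}$$

## C Missing Details for Section 3

### C.1 Proof of Theorem 3.2(d)

The hidden part of $Y_t$ is $tX_0$ plus an independent Gaussian of variance $t^2\tau^2+\sigma^2$, where $X_0\sim\pi$. With $m_t(s)=\mathbb E[X_0\mid (Y_t)_S=s]$, we have

$$u_t(s)=m_t(s)+\frac{t\tau^2-\sigma}{t^2\tau^2+\sigma^2}\,\big(s-t\,m_t(s)\big).$$

Since $\pi$ has compact support, $m_t(s)$ is smooth on $[0,1]\times\mathbb R^m$, and its derivatives in $s$ of each order are bounded. So the Euler scheme driven by $u_t$ converges pointwise, as $T\to\infty$, to the time-one flow $\Gamma$. This flow pushes $\mathcal N(0,I_m)$ to $\nu_0$ [1, 14]. Similarly, $\theta_T\to\exp\int_0^1a_t\,dt=1$.

It remains to show that $P_{t,r}\to u_t$ locally uniformly as $r\to\infty$. The density $p$ of $(Y_t)_S$ is at most a constant times a Gaussian density. The Hermite expansion of $u_t$ for that Gaussian converges faster than any power of $r$, because all derivatives of $u_t$ are bounded. Hence $\|u_t-P_{t,r}\|_{L^2(p)}$ decays faster than any power of $r$.

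On a fixed cube, $p$ is bounded below. Expanding in Legendre polynomials gives

$$\sup_{\text{cube}}|P_{t,r+1}-P_{t,r}|\le Cr^m\,\|P_{t,r+1}-P_{t,r}\|_{L^2(p)} .$$

The right side is summable in $r$, which proves the claim. ∎

### C.2 Interpolation in the bulk

Set $\delta=\min\{\gamma-r,\ r+1-\gamma,\ 1/3\}$. Fix a grid time $t<1$, and write $y_j=tx_j+\sigma z_j=(s_j,b_j)$. Then $b_j\sim\mathcal N(0,\varsigma I)$ with $\varsigma=t^2+\sigma^2$. We work on the event that the $b_j$ satisfy (5) and (9). This event does not involve the hidden coordinates.

Let $\mathbf K$ and $\mathbf A$ be the kernel matrices of the $y_j$ and of the $b_j$. For an integer $M>2\gamma$, the matrix with entries $(\langle b_i,b_j\rangle/d)^M$ is diagonally dominant by (5). The Schur product theorem therefore gives a constant $\kappa_0>0$ such that

$$\mathbf K\succeq\mathbf A\succeq\kappa_0I\qquad\text{for all values of }s_1,\dots,s_n. \tag{10}$$

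For $\Lambda\in\mathcal H$, define its *weights* by $c=\mathbf K^{-1}(\Lambda(y_j))_j$. The function $\sum_jc_jK_{y_j}$ is the orthogonal projection of $\Lambda$ onto the span of the $K_{y_j}$. Thus

$$\kappa_0|c|^2\le c^\top\mathbf Ac\le c^\top\mathbf Kc\le\|\Lambda\|^2 . \tag{11}$$

If $\hat F$ is the minimum-norm interpolant of labels $f_j$, then $\langle\hat F,\Lambda\rangle=\sum_jc_jf_j$. The same statements hold for a subset of the points, and in $\mathcal H_B$ with $\mathbf A$ in place of $\mathbf K$. Let $c(y)\in\mathbb R^n$ denote the weights of $K_y$, and let $\omega(b)\in\mathbb R^n$ denote the bulk weights of $K_b$.

**Lemma C.1.** *Fix $R,\theta>0$ and an integer $q\ge0$. For $|b|,|b'|\le R\sqrt d$:*

*(i) $|\nabla^q\omega(b)-\nabla^q\omega(b')|\le C|b-b'|/\sqrt d$;*

*(ii) $\mathbb E_z|\nabla^q\omega(\theta z_B)|^2\le Cd^{-\delta/5}$;*

*(iii) $|\sum_j\omega_j(b)b_j-b|\le Cd^{1/2-\delta/5}$.*

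*Proof.* There are at most $d^q$ partial derivatives of order $q$. By (4) and (11), each such derivative of $\omega$ has norm at most $Cd^{-q/2}e^{|b|^2/d}$. Hence $|\nabla^q\omega(b)|\le Ce^{|b|^2/d}$. One further directional derivative gains a factor $d^{-1/2}$, which proves (i).

We claim that if $\|F\|\le C$ and $\sum_jF(b_j)^2\le1$, then

$$|\mathbb E\nabla^kF(\sqrt x\,z_B)|\le C\Big(\frac{\log d}{nd^k}\Big)^{1/4}\qquad\text{for }0\le x\le C. \tag{12}$$

Call the expectation $\Theta(x)$. By the heat equation, $\Theta^{(i)}(x)=2^{-i}\,\mathbb E\Delta^i\nabla^kF(\sqrt x\,z_B)$. Each Laplacian is a contraction with the identity matrix, whose Frobenius norm is at most $\sqrt d$. So (4) gives $|\Theta^{(i)}(x)|\le Cd^{-(k+i)/2}$.

At $x=\varsigma$, (6) and (9) also give $|\Theta^{(i)}(\varsigma)|\le Cd^{i/2}(\log d/n)^{1/2}$. The geometric mean of these two bounds is the right side of (12). Taylor's formula at $\varsigma$, with a remainder of order $i\ge\gamma$, proves the claim.

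For (iii), apply (12) with $k=1$ and $x=0$ to $F=K_b-\sum_j\omega_j(b)K_{b_j}$. This function vanishes at every $b_j$, and $d\,\nabla F(0)=b-\sum_j\omega_j(b)b_j$.

For (ii), let $a\in\mathbb R^n$ be a unit vector. The function $F=\langle a,\omega\rangle$ is the minimum-norm interpolant of $a$, so $\|F\|^2\le1/\kappa_0$ and (12) applies. Take the supremum over $a$ for each partial derivative, and then sum over the partial derivatives. This gives

$$|\mathbb E\nabla^k\omega(\theta z_B)|^2\le C(d^k\log d/n)^{1/2}.$$

Now iterate (7), and bound $\nabla^{r+1}\omega_j$ by (4) for each $j$. We get

$$\mathbb E|\omega(\theta z_B)|^2\le C(d^r\log d/n)^{1/2}+Cn/d^{r+1}\le C(d^{-\delta}\log d)^{1/2}.$$

Finally, let $E_k$ be the squared norm of the Hermite component of degree $k$ of $\omega(\theta z_B)$. Then

$$\mathbb E|\nabla^q\omega(\theta z_B)|^2\le C\sum_kk^qE_k\le C\Big(\sum_kE_k\Big)^{1/2}\Big(\sum_kk^{2q}E_k\Big)^{1/2}.$$

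The last sum is at most $C\sum_{l\le2q}\mathbb E|\nabla^l\omega(\theta z_B)|^2\le C$. This proves (ii). ∎

### C.3 Interpolation in the hidden coordinates

In this subsection the bulk data are fixed, and $\mathbb E$ integrates over the hidden coordinates only. We write $\mathbb E_j$ for integration over the hidden coordinates of the pair $(x_j,z_j)$.

Let $\hat F$ be one hidden coordinate of $\hat v_t$, and let $P$ be the corresponding coordinate of $P_{t,r}$. Let $\Lambda=\Lambda_S\otimes\Lambda_B$, where $\Lambda_S$ represents the functional $f\mapsto\partial^\alpha f(s_*)$ with $|\alpha|,|s_*|\le C$. The element $\Lambda_B\in\mathcal H_B$ may depend arbitrarily on the bulk data. Let $c$ be the weights of $\Lambda$, and let $\bar c$ be the bulk weights of $\Lambda_B$.

**Lemma C.2.** *(i) If $\alpha=0$, then $\mathbb E\,(c-\bar c)^\top\mathbf A(c-\bar c)\le C\|\Lambda_B\|^2/d$.*

*(ii) For every $\epsilon>0$, we have $\mathbb E\langle\hat F-P,\Lambda\rangle^2\le Cd^\epsilon\big(|\bar c|^2+d^{-\delta}\|\Lambda_B\|^2\big)$.*

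*Proof.* By homogeneity, assume $\|\Lambda_B\|=1$. Then $\|\Lambda\|\le C$ and $|c|\le C$.

**Step 1: Leaving one point out.** Let $W=\Lambda-\sum_jc_jK_{y_j}$. Let $Q_j$ be the orthogonal projection onto the functions that vanish at all $y_i$ with $i\ne j$. Define

$$\kappa_j(s,s')=\langle Q_jK_{(s,b_j)},K_{(s',b_j)}\rangle,\qquad \chi_j(s)=\frac{(Q_j\Lambda)(s,b_j)}{\kappa_j(s,s)} .$$

These functions do not depend on the hidden coordinates of pair $j$. By (10), $\kappa_j(s,s)\ge\kappa_0$. Since $W$ vanishes at every $y_i$, we have $W=Q_jW=Q_j\Lambda-c_jQ_jK_{y_j}$. Therefore

$$c_j=\chi_j(s_j),\qquad W(s',b_j)=\chi_j(s')\kappa_j(s',s')-\chi_j(s_j)\kappa_j(s_j,s'). \tag{13}$$

By (4), derivatives of order $l$ of $\kappa_j$ and $\chi_j$ are $O(d^{-l/2})$, up to factors $e^{C(|s|^2+|s'|^2)/d}$. Such factors have bounded moments at $s_j$, which is sub-Gaussian.

Let $\chi_{j,\beta}$ be the coefficient of $s^\beta$ in the Taylor series of $\chi_j$ at zero. Set

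$$h_{j,k}=\max_{|\beta|\le k}d^{|\beta|/2}|\chi_{j,\beta}|,\qquad M_k=\sum_j\mathbb Eh_{j,k}^2,\qquad J=\lceil2\gamma\rceil+1.$$

So far we know that $h_{j,k}\le C$, and hence $M_k\le Cn$. Let $\chi_j^{\le l}$ be the Taylor polynomial of degree $l$. Expanding to order $l+J$ gives

$$|\chi_j(s)-\chi_j^{\le l}(s)|\le Cd^{-(l+1)/2}\big(h_{j,l+J}+n^{-1/2}\big)(1+|s|)^Ce^{C|s|^2/d}. \tag{14}$$

**Step 2: The bound $M_k\le C$ for each fixed $k$.** For a polynomial $q$ on $\mathbb R^m$, define $g_q\in\mathcal H_B$ by

$$g_q=q(d\nabla_s)W(s,\cdot)\big|_{s=0}=\partial^\alpha q(s_*)\,\Lambda_B-\sum_jc_j\,q(s_j)K_{b_j}. \tag{15}$$

Fix $k\ge1$. For $|\beta|=k$, let $p_\beta$ be $s^\beta$ minus its projection onto lower degrees, in $L^2$ of the law of $s_j$. Let $(q_\beta)$ be the dual basis within the span of the $p_\beta$. These polynomials do not depend on $d$, and

$$\mathbb E[q_\beta(s_j)s_j^{\beta'}]=\mathbf 1_{\beta=\beta'}\qquad\text{for }|\beta'|\le k.$$

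The matrix expressing $(q_\beta)$ through $(p_\beta)$ is an inverse Gram matrix, so it is positive definite. Hence $\sum_\beta\langle g_{q_\beta},g_{p_\beta}\rangle\ge C^{-1}\sum_\beta\|g_{p_\beta}\|^2$. Substitute (15) for $g_{q_\beta}$, and absorb the term containing $\Lambda_B$ by Young's inequality. This gives

$$C^{-1}\sum_\beta\|g_{p_\beta}\|^2+\sum_j\sum_\beta q_\beta(s_j)\,c_j\,g_{p_\beta}(b_j)\le C. \tag{16}$$

By (13), we have $g_{p_\beta}(b_j)=\eta_{j\beta}-\chi_j(s_j)\vartheta_{j\beta}(s_j)$, where

$$\eta_{j\beta}=p_\beta(d\nabla_s)\big[\chi_j(s)\kappa_j(s,s)\big]_{s=0},\qquad \vartheta_{j\beta}(s)=p_\beta(d\nabla_{s'})\kappa_j(s,s')\big|_{s'=0}.$$

Derivatives of order $l$ of $\vartheta_{j\beta}$ are $O(d^{(k-l)/2})$, up to the same exponential factors. The Leibniz rule gives

$$\eta_{j\beta}=d^k\beta!\,\kappa_j(0,0)\chi_{j,\beta}+O(d^{k/2}h_{j,k-1}).$$

Thus $c_jg_{p_\beta}(b_j)=\varphi(s_j)$ for the function $\varphi=\eta_{j\beta}\chi_j-\chi_j^2\vartheta_{j\beta}$. Its Taylor expansion has the following properties.

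- The coefficient of $s^\beta$ is $d^k\beta!\,\kappa_j(0,0)\chi_{j,\beta}^2+O(h_{j,k-1}h_{j,k})$.
- Each coefficient of order $l>k$ is $O(d^{-1/2}h_{j,l}^2)$.
- The remainder after order $k+J$ is $O(1/n)$ in $L^2$.

The other terms of order at most $k$ are orthogonal to $q_\beta$. Since $h_{j,k}^2\le h_{j,k-1}^2+d^k\sum_\beta\chi_{j,\beta}^2$, we conclude that

$$\mathbb E_j\sum_\beta q_\beta(s_j)c_jg_{p_\beta}(b_j)\ge\frac{\kappa_0}2h_{j,k}^2-C\Big(h_{j,k-1}^2+d^{-1/2}h_{j,k+J}^2+\frac1n\Big).$$

Taking expectations in (16) now yields

$$\sum_{|\beta|=k}\mathbb E\|g_{p_\beta}\|^2+M_k\le C\big(1+M_{k-1}+d^{-1/2}M_{k+J}\big). \tag{17}$$

For $k=0$, the bound $|c|\le C$ and (14) with $l=0$ give $M_0\le C(1+M_J/d)$. By induction, $M_k\le C(1+d^{-1/2}M_{k+J})$ for every $k$. Iterating this $J$ times and using $M_{k+J^2}\le Cn$ gives $M_k\le C$. Then (17) also gives $\mathbb E\|g_{p_\beta}\|^2\le C$.

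**Step 3: Proof of (i).** Let $e_j=\|\chi_j(s_j)K_{y_j}-\chi_j(0)K_{(0,b_j)}\|$. By (4), (14) and Step 2,

$$\sum_j\mathbb Ee_j^2\le C/d. \tag{18}$$

By (13), $|W(0,b_j)|\le Ce_j$. By (15) with $q=1$, the vector $(W(0,b_j))_j$ equals $\mathbf A(\mathbf 1_{\alpha=0}\,\bar c-c)$. Together with (10), this proves (i). It also shows that $\mathbb E|c|^2\le2|\bar c|^2+C/d$ for every $\alpha$.

**Step 4: Proof of (ii).** Write the label of $\hat F$ at $y_j$ as $P(s_j)+\rho_j$. The residual $\rho_j$ has bounded moments and is orthogonal to all polynomials in $s_j$ of degree at most $r$. By (15),

$$\langle\hat F-P,\Lambda\rangle=-g_P(0)+\sum_jc_j\rho_j .$$

Expand $P$ in the constant $1$ and the $p_\beta$ with $1\le|\beta|\le r$. We have $\|g_1\|\le\|W\|\le C$. Steps 2 and 3 then give $\mathbb E\|g_P\|^2\le C$ and $\sum_j\mathbb Eg_P(b_j)^2\le Cd^r$. By (5),

$$\Big\|K_0-\frac1n\sum_jK_{b_j}\Big\|^2=\frac1{n^2}\sum_{i,j}(\mathbf A_{ij}-1)\le C\mu .$$

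It follows that $\mathbb Eg_P(0)^2\le C(d^r/n+\mu)\le Cd^{-\delta}$.

Next, $\mathbb E_j[\chi_j^{\le r}(s_j)\rho_j]=0$. So (14), Cauchy–Schwarz and Step 2 give

$$\mathbb E\Big(\sum_j\mathbb E_j[c_j\rho_j]\Big)^2\le Cn/d^{r+1}\le Cd^{-\delta}.$$

It remains to bound the sum of $D_j=(I-\mathbb E_j)(c_j\rho_j)$. The operators $I-\mathbb E_j$ are commuting orthogonal projections. For $i\ne j$, therefore,

$$\mathbb ED_iD_j=\mathbb E\big[(I-\mathbb E_j)D_i\cdot(I-\mathbb E_i)D_j\big].$$

Let $c^{[i]}$ be the weights computed with $s_i$ replaced by zero. Since $I-\mathbb E_i$ annihilates $c_j^{[i]}\rho_j$, the second moment of $(I-\mathbb E_i)D_j$ is at most $\mathbb E\rho_j^2(c_j-c_j^{[i]})^2$.

The vector $(c_j)_{j\ne i}$ consists of the weights of $\Lambda-c_iK_{y_i}$ for the points other than $y_i$. Hence (11) gives $\sum_{j\ne i}(c_j-c_j^{[i]})^2\le Ce_i^2$. Altogether,

$$\mathbb E\Big(\sum_jD_j\Big)^2\le C\,\mathbb E\Big[\max_j\rho_j^2\,\Big(|c|^2+\sum_ie_i^2\Big)\Big].$$

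The event $\max_j\rho_j^2>d^\epsilon$ contributes less than any inverse power of $d$. By Step 3, the rest contributes at most $Cd^\epsilon(|\bar c|^2+1/d)$. ∎

### C.4 Proof of Theorem 3.2(a)–(c)

By (10), each $\hat v_t$ interpolates its labels. The scheme (1) started at $z_j$ thus stays on the segment from $z_j$ to $x_j$. This proves (a).

For (b), write $V\prec a$ if $\mathbb P(V>d^\epsilon a)\to0$ for every $\epsilon>0$. It suffices to condition on $z_S$ and prove the claims uniformly for $z_S$ in a bounded set.

**The bulk noise.** At time $t$, the bulk part of the $j$th label is $a_tb_j+\varepsilon_j$. The $\varepsilon_j$ are i.i.d. centered isotropic Gaussian vectors with bounded coordinate variance, independent of $y_1,\dots,y_n$.

Suppose that $f\in\mathbb R^n$ depends only on the $y_j$. Then $|\sum_jf_j\varepsilon_j|\le C\sqrt{d\log d}\,|f|$ outside an event of probability $d^{-C'd}$, where $C'$ can be made arbitrarily large. On balls of radius $O(\sqrt d)$, the maps $c$ and $\omega$ are $O(d^{-1/2})$-Lipschitz. The matrix with rows $\varepsilon_j$ has operator norm $O(\sqrt n)$ with high probability. A union bound over a net of mesh $1/n$ therefore gives, with high probability,

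$$\Big|\sum_jf_j\varepsilon_j\Big|\le C\sqrt{d\log d}\,|f|+1 \tag{19}$$

simultaneously for all $f=\omega(b)$ and all $f=c(y)-\omega(b)$, with $y$ and $b$ in these balls.

**The reference trajectory.** Define $\bar Y_k=(\bar S_k,\bar B_k)$ by $\bar Y_0=z$ and, with $t=t_k$,

$$\bar S_{k+1}=\bar S_k+\tfrac1TP_{t,r}(\bar S_k),\qquad \bar B_{k+1}=\bar B_k+\tfrac1T\sum_j\omega_j(\bar B_k)(a_tb_j+\varepsilon_j).$$

This trajectory depends only on $z$ and the bulk data. So Lemma C.2 applies at $\bar Y_k$. We prove by induction on $k$ that

$$|\bar B_k-\theta_kz_B|\prec d^{1/2-\delta/10},\qquad |(\hat Y_k)_B-\bar B_k|\prec1,\qquad (\hat Y_k)_S-\bar S_k\to0\ \text{ in probability}. \tag{20}$$

The case $k=0$ is trivial. Assume (20) at step $k$. Lemma C.1(i) and (ii) give, for each fixed $q$,

$$|\nabla^q\omega(\bar B_k)|\prec d^{-\delta/10}. \tag{21}$$

The first claim at step $k+1$ follows from Lemma C.1(iii), (19) and (21).

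For the second claim, let $f=c(\hat Y_k)-\omega(\bar B_k)$. Split it as

$$f=\big[c(\hat Y_k)-c(\bar Y_k)\big]+\big[c(\bar Y_k)-\omega(\bar B_k)\big].$$

Apply (4) and (11) to the first bracket, and Lemma C.2(i) to the second. This gives $f^\top\mathbf Af\prec1/d$. The bulk velocities of the two trajectories differ by $\sum_jf_j(a_tb_j+\varepsilon_j)$. Since $\mathbf A$ dominates its linear term, $|\sum_jf_jb_j|^2\le d\,f^\top\mathbf Af\prec1$. The noise term is $\prec1$ by (10) and (19). This proves the second claim.

For the third claim, apply Lemma C.2(ii) with $s_*=\bar S_k$, letting $\Lambda_B$ range over the partial derivatives of order $l$ of $K_b$ at $b=\bar B_k$. By (4), their squared norms sum to $O(1)$. The squared norms of their bulk weights sum to $|\nabla^l\omega(\bar B_k)|^2$. So (21) gives, for every fixed $q$,

$$|\nabla^q(\hat F-P)(\bar Y_k)|\prec d^{-\delta/10}.$$

By (10), $\|\hat F\|^2\prec n$. For $q>\gamma$, we have $\nabla^qP=0$, and (4) gives $|\nabla^q\hat F|\prec d^{(\gamma-q)/2}$ uniformly on balls of radius $O(\sqrt d)$. Since $|\hat Y_k-\bar Y_k|\prec1$, Taylor's formula shows that $(\hat F-P)(\hat Y_k)\to0$ in probability. The continuity of $P$ completes the induction.

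At $k=T$, (20) gives (b). In particular, $|\hat G(z)-\theta_Tz|=o(\sqrt d)$ in probability. Applying (5) to $z,x_1,\dots,x_n$ gives (c). ∎

## D Missing Details for Section 4

We work on the event that the data and latents satisfy (5) and (9), and that

$$\sum_j\langle w,x_j\rangle^2\le Cn,\qquad\sum_i\langle w,z_i\rangle^2\le C\ell\qquad\text{for all unit vectors }w. \tag{22}$$

The bounds (22) hold with high probability for sub-Gaussian vectors when $n,\ell\ge d$ [19, Chapter 4]. All estimates below are uniform in $w$. By linearity, $\langle w,\hat v_t\rangle$ solves the scalar regression problem with labels $\langle w,x_j-z_i\rangle$. Write $y_{ij}=tx_j+\sigma z_i$.

### D.1 An interpolant of small norm

**Lemma D.1.** *For fixed $t\in(0,1)$, there is $F\in\mathcal H$ with $F(y_{ij})=\langle w,x_j-z_i\rangle$ for all $i,j$, and $\|F\|^2\le CN$.*

*Proof.* Fix an integer $M>6\gamma$, so that $d^{3\gamma}\mu^M\to0$. Let $h(s)$ be the multiple of $\int_0^su^{M-1}(1-u)^{M-1}du$ with $h(1)=1$. Then $h$ vanishes to order $M$ at zero, and $1-h$ vanishes to order $M$ at one. Define

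$$\phi_j(y)=h\Big(\frac{\langle x_j,y\rangle}{t\,\mathbb E|X|^2}\Big),\qquad\psi_i(y)=h\Big(\frac{\langle z_i,y\rangle}{\sigma d}\Big).$$

Since $\tau^2d\le\mathbb E|X|^2\le Ld$, (5) gives

$$\phi_j(y_{i'j'})=\mathbf 1_{j=j'}+O(\mu^M),\qquad\psi_i(y_{i'j'})=\mathbf 1_{i=i'}+O(\mu^M).$$

By (3), the functions $\phi_j$, $\psi_i$ and $\phi_j\psi_i$ have bounded norms. Because $h$ has no terms of degree below $M$, we have $\langle\phi_j,\phi_{j'}\rangle=O(\mu^M)$ for $j\ne j'$, and likewise for the $\psi_i$. Consider

$$F_1=\frac1\sigma\Big(\sum_j\langle w,x_j\rangle\phi_j-\langle w,\cdot\rangle\Big),\qquad F_2=\frac1t\Big(\langle w,\cdot\rangle-\sum_i\langle w,z_i\rangle\psi_i\Big).$$

By (22), $\|F_1\|^2\le C(n+d)$ and $\|F_2\|^2\le C(\ell+d)$. Both functions fit every label up to an error $O(n\mu^M)$. Take the one of smaller norm.

The matrix of values of the products $\phi_j\psi_i$ on the grid is the identity plus a matrix with absolute row sums $o(1)$. So the errors are removed exactly by adding a combination of these products with coefficients $O(n\mu^M)$. This correction has norm $O(n^2\ell\mu^M)=o(1)$. ∎

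Comparison with this interpolant shows that, for every pairing and every $\lambda\ge0$,

$$\|\langle w,\hat v_t\rangle\|^2\le CN,\qquad\hat{\mathcal R}_{t,w}(\hat v_t)\le C\lambda N. \tag{23}$$

### D.2 Proof of Theorem 4.2

**Lemma D.2.** *Fix $t\in(0,1)$. Suppose that $\|F\|^2\le CN$, and let $\mathcal E$ be the mean squared error of $F$ on all pairs. Then, for each fixed $k\ge0$,*

$$|\mathbb E\nabla^kF(Y_t)|^2\le C\Big(\mathcal E+\frac{\log d}{d^{\lfloor k/2\rfloor}}+\frac{\log^2d}N\Big).$$

*Proof.* Let $\Psi(x,z)=F(tx+\sigma z)-\langle w,x-z\rangle$. The linear map $(x,z)\mapsto tx+\sigma z$ has norm at most one. So (3) shows that $\Psi\in\mathcal H\otimes\mathcal H$, with $\|\Psi\|^2\le CN$.

Define operators on $\mathcal H$ by $Sf=n^{-1/2}(f(x_j))_j$ and $\mathcal D_af=\mathbb E\nabla^af(X)$. Put $\varrho=(\log d/N)^{1/2}$. By (4), the operator norm of $\mathcal D_a$ is $O(d^{-a/2})$. By (6) and (9),

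$$|\mathcal D_af|^2\le C\big(|Sf|^2+\varrho^2\|f\|^2\big).$$

So the map $(Sf,\varrho f)\mapsto\mathcal D_af$ extends to a bounded operator on $\mathbb R^n\oplus\mathcal H$. In other words, $\mathcal D_a=VS+R$, where $V$ and $R$ have norms $O(1)$ and $O(\varrho)$. For the latents we obtain $\mathcal D_b'=V'S'+R'$ in the same way. Then

$$\mathcal D_a\otimes\mathcal D'_b=(V\otimes V')(S\otimes S')+R\otimes\mathcal D_b'+\mathcal D_a\otimes R'-R\otimes R'.$$

Apply this identity to $\Psi$. Since $|(S\otimes S')\Psi|^2=\mathcal E$, we get

$$|\mathbb E\nabla_x^a\nabla_z^b\Psi(X,Z)|^2\le C\big(\mathcal E+N\varrho^2(d^{-a}+d^{-b})+N\varrho^4\big).$$

Take $a=\lceil k/2\rceil$ and $b=\lfloor k/2\rfloor$. The expectation on the left equals $t^a\sigma^b\,\mathbb E\nabla^kF(Y_t)$, except for an additional term $-w$ when $k=1$. That term is absorbed by the stated bound. ∎

*Proof of Theorem 4.2.* Let $A_t(y)=\mathbb E\hat v_t(Y_t)+(\mathbb E\nabla\hat v_t(Y_t))\,y$ and $F=\langle w,\hat v_t\rangle$. Two applications of the Poincaré inequality bound the left side of (2) by $C\,\mathbb E|\nabla^2F(Y_t)|^2$. By (7), for any fixed integer $M\ge\gamma$ this is at most

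$$C\sum_{k=2}^M|\mathbb E\nabla^kF(Y_t)|^2+C\,\mathbb E|\nabla^{M+1}F(Y_t)|^2 .$$

By (4) and (23), the last term is $O(Nd^{-M-1})=O(1/d)$. Lemma D.2 bounds the other terms, which proves (2). The empirical risk vanishes for $\lambda=0$ by (23).

For a random pairing, condition on the data and latents, and apply (8) to the vectors $K_{x_j}\otimes K_{z_i}$ with $(i,j)\in\Pi$. This gives $\mathcal E\le2\hat{\mathcal R}_{t,w}(\hat v_t)+CN\log d/|\Pi|$. The rest of the proof is unchanged. ∎

### D.3 A moment bound

**Lemma D.3.** *Let $U\in\mathbb R^d$ be centered and satisfy a log-Sobolev inequality with constant $L$. There is an absolute constant $C$ such that, for every $l\ge0$ and every tensor $B$ of order $l$,*

$$\mathbb E\langle B,U^{\otimes l}\rangle^2\le l!\,(CL)^l\,d^{\lfloor l/2\rfloor}\,|B|^2 .$$

*Proof.* By scaling, take $L=1$. Let $s_l$ be the supremum of the left side over $|B|=1$. It suffices to consider symmetric $B$. Let $U'$ be an independent copy of $U$. Concentration of $\langle U,U'\rangle$ given $U'$, and then of $|U'|$, gives

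$$s_l\le|\mathbb EU^{\otimes2l}|=\big(\mathbb E\langle U,U'\rangle^{2l}\big)^{1/2}\le C^l\big(l(d+l)\big)^{l/2}\le l!\,C^ld^{l/2}.$$

This settles even $l$. The Poincaré inequality gives $s_1\le1$.

For odd $l\ge3$, let $B_1,\dots,B_d$ be the slices of $B$. The Poincaré inequality gives $\operatorname{Var}\langle B,U^{\otimes l}\rangle\le l^2s_{l-1}$. Since $U$ is centered, it also gives

$$|\mathbb E\langle B,U^{\otimes l}\rangle|=\Big|\sum_a\operatorname{Cov}\big(U_a,\langle B_a,U^{\otimes(l-1)}\rangle\big)\Big|\le(l-1)\sqrt{d\,s_{l-2}} .$$

So $\tilde s_l=s_l/(l!\,d^{\lfloor l/2\rfloor})$ satisfies $\tilde s_l\le l\,\tilde s_{l-1}+\tilde s_{l-2}$. Summing this recursion and using the even case gives $\tilde s_l\le C^l$. ∎

### D.4 Proofs of Theorem 4.3 and Corollary 4.4

Here "polylog" denotes a quantity bounded by $(\log d)^C$. Let $F=\langle w,\hat v_t\rangle$ at a grid time $t$.

**Step 1: Mean derivatives.** We claim that, for each fixed $k$,

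$$|\mathbb E\nabla^kF(Y_t)|^2\le Cd^{-\lfloor k/2\rfloor}\log d. \tag{24}$$

For $t>0$, (23) gives $\mathcal E\le C/N$. Lemma D.2 then proves (24) up to an extra term $C\log^2d/N$. By (4), the left side is also at most $CNd^{-k}$. The smaller of $\log^2d/N$ and $Nd^{-k}$ is at most their geometric mean $d^{-k/2}\log d$, so (24) follows.

For $t=0$, the problem is regression on the points $z_i$ with labels $F^*(z_i)$. Here $F^*=\langle w,\bar x-\cdot\,\rangle$, and $\bar x$ is the sample mean. By (22), $|\bar x|\le C$, so $\|F^*\|^2\le Cd$. Hence $\|F\|^2\le Cd$, and the empirical mean of $(F-F^*)^2$ is at most $C\lambda d\le C$. Now (4) gives (24) for $k\ge1$, and (9) applied to $F-F^*$ gives it for $k=0$.

**Step 2: Changing the input distribution.** Put $\alpha_k=d^{\lfloor k/2\rfloor/2}\,|\nabla^kF(0)|/\sqrt{k!}$. Let $U$ be as in Lemma D.3, with $L\ge1$. Apply that lemma to each term of the Taylor series of $\nabla^kF$, and use $\lfloor(k+l)/2\rfloor\ge\lfloor k/2\rfloor+\lfloor l/2\rfloor$. With an absolute constant $C$, we get

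$$\|\nabla^kF(U)-\nabla^kF(0)\|_{L^2}\le\sqrt{k!}\;d^{-\lfloor k/2\rfloor/2}\sum_{j>k}(CL)^{j/2}\alpha_j\qquad\text{for all }k\ge0. \tag{25}$$

By (3), $\alpha_j\le Cd^{\gamma/2-j/4}$ for all $j$. So $\sum_{j>4\gamma}\rho^j\alpha_j\le C$ whenever $\rho\le d^{1/8}$. Now use (24), and (25) with $U=Y_t$. Downward induction on $k\le4\gamma$ gives $\alpha_k\le C\sqrt{\log d}$. Therefore $\sum_j\rho^j\alpha_j$ is polylog whenever $\rho$ is.

Return to (25) with a general $U$. Whenever $L$ and $R\ge1$ are polylog,

$$\|F(U)\|_{L^2}+\|\nabla F(U)\|_{L^2}\le\text{polylog},\qquad\sum_{k\ge2}\frac{R^k}{k!}\|\nabla^kF(U)\|_{L^2}\le\frac{\text{polylog}}{\sqrt d}. \tag{26}$$

Expand $F(U+h)$ in $h$. Use (26) for the terms of order at least two, and the Poincaré inequality together with (26) for the first two terms. This gives

$$\Big\|\sup_{|h|\le R}\big|F(U+h)-\mathbb EF(U)-\langle\mathbb E\nabla F(U),U+h\rangle\big|\Big\|_{L^2}\le\frac{\text{polylog}}{\sqrt d}. \tag{27}$$

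**Step 3: Following the sampler.** We show by induction that $\hat Y_k=H_kz+g_k+E_k(z)$, where the matrix $H_k$ has polylog operator norm and the vector $g_k$ has polylog length. We also construct sets $\Omega_k$ with $\xi(\Omega_k)\ge1-k/\log d$ such that

$$|E_k|\le\text{polylog}\ \text{ on }\Omega_k,\qquad\sup_{|w|=1}\mathbb E\big[\langle w,E_k\rangle^2\mathbf 1_{\Omega_k}\big]\le\text{polylog}/d. \tag{28}$$

Start with $H_0=I$, $g_0=0$, $E_0=0$ and $\Omega_0=\mathbb R^d$. At step $k$, the Gaussian vector $U=H_kz$ has a polylog log-Sobolev constant. By (26), the vector $g=\mathbb E\hat v_{t_k}(U)$ has polylog length, and the matrix $H=\mathbb E\nabla\hat v_{t_k}(U)$ has polylog operator norm.

Write $\hat v_{t_k}(\hat Y_k)=g+H\hat Y_k+E'$. By (27) with $h=g_k+E_k$, the remainder $E'$ satisfies the second bound in (28) on $\Omega_k$. Set

$$H_{k+1}=(I+H/T)H_k,\qquad g_{k+1}=(I+H/T)g_k+g/T,\qquad E_{k+1}=(I+H/T)E_k+E'/T .$$

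Then $E_{k+1}$ satisfies the second bound in (28) on $\Omega_k$. Summing over an orthonormal basis gives $\mathbb E[|E_{k+1}|^2\mathbf 1_{\Omega_k}]\le\text{polylog}$. By Markov's inequality, the first bound holds after removing from $\Omega_k$ a set of measure at most $1/\log d$. This completes the induction. Theorem 4.3 follows with $A(z)=H_Tz+g_T$ and $\Omega=\Omega_T$. ∎

*Proof of Corollary 4.4.* The Gaussian laws on $\mathbb R^m$, including the degenerate ones, form a weakly closed set, so $\Delta>0$. By Theorem 4.3, the hidden marginal obtained from all pairs is within $o(1)$ of the Gaussian law of $A(z)_S$. The statement for the matching follows from Theorem 3.2(b) and (d). ∎
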